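# The Possible Complexities of Distribution-Free Approximate Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test set for a target concept is a finite set of points that exposes every concept of the class whose error exceeds $\epsilon$. We study the least number $m(\epsilon)$ of test points that suffices for every target and every distribution, where the points may depend on both and need not be computable. If $m$ is finite and unbounded, then $m(\epsilon)\ge\lceil 1/\epsilon\rceil-1$. Our main theorem is a converse that loses one test point. Every nonincreasing, right-continuous function $f(\epsilon)\ge\lceil1/\epsilon\rceil$, with integer or infinite values, is exactly the function $m$ of some class of Borel sets on the line. For classes whose lower bounds are witnessed by finite subclasses, we realize every nondecreasing sequence of values $m(2^{-i})\ge 77\,i\,2^i$. Thus testing, unlike PAC learning, cannot in general be amplified from any fixed error bound. No single dimension determined by finite subclasses characterizes testability under all distributions. In the language of combinatorial geometry, there are set systems that have weak $\epsilon$-nets for every $\epsilon$, but whose nets grow faster than any prescribed function.

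## 1 Introduction

Testing and learning both use finitely many examples to pin down a concept. For learning, the number of examples is well understood. Under the usual measurability conditions, a class that can be PAC learned for one sufficiently small error bound has finite VC-dimension. It can then be learned from $O(\frac1\epsilon\log\frac1\epsilon)$ examples for every $\epsilon$ [BEHW89].

Romanik [Rom97] introduced approximate testing as a counterpart to this theory. A tester knows the target concept and the distribution, and must choose points that expose every concept with error greater than $\epsilon$. Well-behaved classes of finite VC-dimension are testable under every distribution, but so are some classes of infinite VC-dimension. Romanik defined the testing dimension in order to explain the difference, and left an exact characterization as her major open problem.

In this paper we ask whether testing has a theory like that of learning. As in PAC learning, we take the worst case over distributions, and we write $m_Q(\epsilon)$ for the resulting test set size of a class $Q$. We count test points and do not require them to be computable. Our results are the following.

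1. If $m_Q$ is finite everywhere, then either it is bounded or $m_Q(\epsilon)\ge\lceil1/\epsilon\rceil-1$ for all $\epsilon$ (Theorem 3.1).
2. Every nonincreasing, right-continuous $f(\epsilon)\ge\lceil1/\epsilon\rceil$ with integer or infinite values equals $m_Q$ for some $Q$ (Theorem 5.1).
3. Every nondecreasing sequence $n_i\ge77\,i\,2^i$ of such values equals $m_Q(2^{-i})$ for some class of finite unions of intervals whose lower bounds are witnessed by finite subclasses (Theorem 5.2).
4. No dimension determined by finite subclasses is finite for exactly the classes that are testable under every distribution (Theorem 6.1).

For one fixed distribution, arbitrarily bad rates are easy to obtain by placing hard classes in regions of small probability. Lechner and Ben-David [LB23] use this device to show that several learning problems have no characterizing dimension. It fails in the distribution-free setting, because another distribution can put all of its mass on the hard region. We need a class that is hard at a small error bound, although no reweighting makes any part of it hard at a larger one.

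Test sets are also known in combinatorial geometry, where a test set for the empty concept is a *weak $\epsilon$-net*. Convex sets in a fixed dimension have weak nets of polynomial size [ABFK92]. Bhore, Browne and Zheng [BBZ26] recently proved polynomially superlinear lower bounds for them in dimension three and higher. Alon, Kalai, Matoušek and Meshulam [AKMM02] studied weak nets for abstract set systems.

Moran and Yehudayoff [MY20] proved that the Radon number characterizes the existence of weak nets in compact separable convexity spaces; see also Holmsen and Lee [HL21]. They deduced that in these spaces nets for one $\epsilon<\frac12$ yield nets for all $\epsilon$. They showed that $\frac12$ is sharp, and asked for a characterization valid for general families. Our results show that general families have no amplification threshold, and no characterizing dimension determined by finite subfamilies. We know of no earlier example where amplification fails below $\frac12$, or where weak nets exist for all $\epsilon$ but must have superpolynomial size.

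The closest earlier construction is that of Briański, Davies and Walczak [BDW24], which extends [CHMS23]. They show that every function above a certain cubic is the optimal bound on chromatic number in terms of clique number in some hereditary class of graphs. We borrow two ideas from them: breaking symmetry with a prime modulus, and combining examples that each have a single jump. Our problem requires control of a fractional covering number in place of the clique number, and of a linear bound below the jump. For the jump itself we use a Borsuk–Ulam theorem, in the tradition of Lovász's proof of Kneser's conjecture [Lov78].

Section 2 gives the definitions, and Section 3 proves the linear lower bound. Section 4 develops the tools for our constructions, which appear in Section 5. Section 6 draws the consequences for dimensions, and Section 7 lists open problems.

## 2 Test Complexity

A *concept class* $Q$ is a family of measurable subsets of a domain $X$. Error bounds $\epsilon$ range over $(0,1)$. We write $\mathbb N$ for the positive integers and $U$ for the uniform distribution on $[0,1)$.

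**Definition** [Rom97]. Let $q\in Q$ and let $P$ be a probability measure on $X$. A finite set $t\subseteq X$ is a *test set* for $q$ with error bound $\epsilon$ if every $r\in Q$ with $r\cap t=q\cap t$ satisfies $P(q\triangle r)\le\epsilon$.

Let $m(Q,q,P,\epsilon)$ be the least size of such a set, or $\infty$ if there is none. We call $Q$ *testable with respect to $P$* if this number is finite for all $q$ and $\epsilon$. Romanik also asks for an algorithm that produces the test set. We omit this requirement, so our lower bounds apply to her algorithms, while our upper bounds assert only that test sets exist.

**Definition.** The *test complexity* of $Q$ is
$$m_Q(\epsilon)=\sup_{q\in Q}\ \sup_P\ m(Q,q,P,\epsilon).$$
The class is *distribution-free testable* if $m_Q(\epsilon)<\infty$ for every $\epsilon$.

Thus a test set may depend on $P$, but the bound on its size may not. The function $m_Q$ is nonincreasing. A test set must meet every set $q\triangle r$ of probability greater than $\epsilon$, and its points need not lie in the support of $P$. It is therefore a weak $\epsilon$-net for the family $\{q\triangle r: r\in Q\}$.

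**Definition.** A set $t$ *separates* $q$ from $R\subseteq Q$ if it meets $q\triangle r$ for every $r\in R$. The class $Q$ is *finitely determined* if the following holds for all $q\in Q$, $R\subseteq Q$ and $k$: whenever each finite subset of $R$ can be separated from $q$ by at most $k$ points, so can $R$.

For a finitely determined class, $m_Q(\epsilon)$ is the supremum of $m_{Q_0}(\epsilon)$ over the finite subclasses $Q_0$.

## 3 A Gap Between Two Levels of Testability

Romanik distinguishes the $k$-testable classes, which have test sets of constant size, from the other testable classes. In the distribution-free setting these two levels are separated by a gap. The following class lies at its upper edge.

**Example 3.1** *Let $Q$ consist of the empty set and all singletons of $\mathbb R$. Then $m_Q(\epsilon)=\lceil1/\epsilon\rceil-1$.*

A singleton is tested by its own point. A test set for the empty set must contain all points of mass greater than $\epsilon$, and the largest possible number of these is $\lceil1/\epsilon\rceil-1$.

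**Theorem 3.1** *Let $Q$ be distribution-free testable. If $m_Q(\epsilon_0)\le k$ for some $\epsilon_0<\frac1{k+1}$, then $m_Q(\epsilon)\le k$ for every $\epsilon$. Consequently, either $m_Q$ is bounded or $m_Q(\epsilon)\ge\lceil1/\epsilon\rceil-1$ for every $\epsilon$.*

**Proof:** Fix $q$, $P$ and $\epsilon$, and let $t$ be a smallest test set. Suppose that $t$ has a subset $s$ of size $k+1$, and let $P'$ be uniform on $s$. Every concept that disagrees with $q$ somewhere on $s$ has $P'$-error at least $\frac1{k+1}>\epsilon_0$. Hence some set of at most $k$ points separates $q$ from all these concepts. Replacing $s$ by this set gives a smaller test set for $P$, a contradiction.

For the last statement, if $k=m_Q(\epsilon_0)<\lceil1/\epsilon_0\rceil-1$, then $k+1<1/\epsilon_0$, and the first statement applies. $\square$

## 4 Tools for Building Concept Classes

### 4.1 Blocks

We describe a test point by the set of concepts that it exposes. Testing then becomes a covering problem.

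**Definition.** A *block* is a nonempty countable set $V$ with a countable family of subsets, called *tiles*, that covers $V$ and includes $\emptyset$. For $S\subseteq V$, let $\operatorname{cov}(S)$ be the least number of tiles that cover $S$. For a probability distribution $\lambda$ on the tiles, let $\lambda[v]$ be the probability that a random tile contains $v$. Put
$$u(\epsilon)=\sup_\lambda\ \operatorname{cov}\{v\in V:\lambda[v]>\epsilon\}.$$
The block is *$\beta$-heavy* if $\inf_v\lambda[v]>\beta$ for some $\lambda$.

A block with $N\le\operatorname{cov}(V)<\infty$ can be *trimmed* to have covering number exactly $N$. Let $V'$ be the union of $N$ tiles from a smallest cover, and intersect all tiles with $V'$. A cover of $V'$ by fewer than $N$ tiles would give a smaller cover of $V$. Trimming preserves $\beta$-heaviness and does not increase $u$.

The next lemma combines blocks so that one test point serves all of them at once. It also gives each nonempty concept an identifying point, a device used in [Rom97, Section 4].

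**Lemma 4.1** *For each $b\in\mathbb N$, let $V_b$ be a $\beta_b$-heavy block with function $u_b$. There are Borel sets $c_{b,v}\subseteq\mathbb R$, for $v\in V_b$, such that for every $I\subseteq\mathbb N$ the class*
$$Q_I=\{\emptyset\}\cup\{c_{b,v}:b\in I,\ v\in V_b\}$$
*has the following properties.*

*(a) $m_{Q_I}(\epsilon)\le\max\{1,\sup_{b\in I}u_b(\epsilon)\}$.*

*(b) $m(Q_I,\emptyset,U,\epsilon)\ge\operatorname{cov}(V_b)$ whenever $b\in I$ and $\epsilon\le\beta_b$.*

*(c) If every $V_b$ is finite, then $Q_I$ is finitely determined and its concepts are finite unions of intervals, where a point counts as an interval.*

**Proof:** Let $\lambda_b$ witness that $V_b$ is $\beta_b$-heavy. After a small perturbation, we may assume that every tile has positive probability.

Partition $[0,1)$ into intervals of the form $[x,y)$, one for each tile of $V_1$, with lengths given by $\lambda_1$ and with the empty tile rightmost. Partition each of these intervals in the same manner, in the proportions given by $\lambda_2$, and continue. Let $\pi_b(x)$ be the tile labeling the interval of stage $b$ that contains $x$. Under $U$, the tile $\pi_b(x)$ has distribution $\lambda_b$.

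For any choice of a nonempty tile $A_b$ in each block, some $x\in[0,1)$ has $\pi_b(x)=A_b$ for all $b$. Indeed, each of the corresponding nested intervals contains the closure of the next.

Choose distinct negative integers $e_{b,v}$, and set
$$c_{b,v}=\{x\in[0,1):v\in\pi_b(x)\}\cup\{e_{b,v}\}.$$
Extend $\pi_b$ to $\mathbb R$ by sending each $e_{b,v}$ to a tile containing $v$, and all other new points to $\emptyset$. Then $x\in c_{b,v}$ implies $v\in\pi_b(x)$, and the converse holds on $[0,1)$. Hence, for any sets $S_b\subseteq V_b$,
$$\min\{|t|: t\text{ meets }c_{b,v}\text{ for all }b\text{ and all }v\in S_b\}=\sup_b\operatorname{cov}(S_b).\tag{1}$$
For the lower bound, the tiles $\pi_b(x)$ with $x\in t$ cover $S_b$. For the upper bound, suppose the supremum is $n<\infty$. List $n$ nonempty tiles covering each $S_b$, with repetitions if necessary. For each $j\le n$, choose a point that realizes the $j$th tile of every list.

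A target $c_{b,v}$ is separated from all other concepts by the single point $e_{b,v}$. For the target $\emptyset$, any measure $P$ induces through $\pi_b$ a distribution $\lambda$ with $P(c_{b,v})\le\lambda[v]$. So (1) gives (a). Since $U(c_{b,v})=\lambda_b[v]>\beta_b$, it also gives (b).

If the blocks are finite, then every stage of the partition is finite, and each term on the right of (1) involves only finitely many concepts. This gives (c). $\square$

### 4.2 Thin Sets on a Sphere

Fix a prime $p$, an integer $\ell$ with $1\le\ell<p$, and a dimension $d$. Put $\zeta=e^{2\pi i/p}$ and $\kappa=5^{-p}$. Let $\Sigma$ be the unit sphere in $\mathbb C^d$, with the Euclidean distance. The *orbit* of $z\in\Sigma$ consists of the $p$ points $\zeta^gz$ with $g\in\mathbb Z_p$.

**Definition.** For $A\subseteq\Sigma$ and $\delta>0$, let $A^\delta$ be the set of points of $\Sigma$ at distance less than $\delta$ from some point of $A$. Let $A^0=A$. The *width* $w_\delta(A)$ is the largest number of points of $A^\delta$ in one orbit. We call $\delta$ the *margin*.

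Width is monotone in $A$ and $\delta$, and subadditive in $A$. Our tiles will be made from sets of width at most $\ell$. The first lemma shows that a set of width less than $p$ splits into the fewest conceivable sets of width one, whatever the dimension.

**Lemma 4.2** *If $\delta\ge0$ and $w_\delta(A)\le k<p$, then $A$ is a union of $k$ sets $B$ with $w_{\kappa\delta}(B)\le1$.*

**Proof:** For $\delta=0$, split each orbit separately. For $\delta>0$ we obtain the margin $5^{-k}\delta$ by induction on $k$. If $k=0$, then $A$ is empty.

Let $k\ge1$ and $\rho=\delta/5$. Define the *pattern* of $z\in\Sigma$ by
$$\Pi(z)=\{g\in\mathbb Z_p:\zeta^gz\in A^\rho\}.$$
Then $|\Pi(z)|\le k$ and $\Pi(\zeta^gz)=\Pi(z)-g$. Moreover,
$$|\Pi(z)|=|\Pi(z')|=k\ \text{ and }\ |z-z'|<4\rho\quad\Longrightarrow\quad\Pi(z)=\Pi(z').\tag{2}$$
This holds because $\zeta^gz\in A^\delta$ for every $g\in\Pi(z)\cup\Pi(z')$, so the union has at most $k$ elements.

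From each translation class of $k$-element subsets of $\mathbb Z_p$, choose one representative that contains $0$. Call $z$ a *leader* if $\Pi(z)$ is a representative, and let $L$ be the set of leaders. An orbit with $k$ points in $A^\rho$ has a leader among those $k$ points.

We claim that $w_{2\rho}(L)\le1$. Suppose that $y$ and $\zeta^gy$ are at distance less than $2\rho$ from leaders $z$ and $z'$, respectively. Then $|\zeta^gz-z'|<4\rho$, so (2) gives $\Pi(z)-g=\Pi(z')$. Thus $\Pi(z)$ and $\Pi(z')$ represent the same class, and $\Pi(z)-g=\Pi(z)$. Since $p$ is prime and $0<k<p$, this forces $g=0$.

It follows that $B=A\cap L^\rho$ has $w_\rho(B)\le1$. Let $A'=A\setminus L^\rho$. The set $(A')^\rho$ is contained in $A^\rho$ and contains no leader, so $w_\rho(A')\le k-1$. Apply the induction hypothesis to $A'$ with margin $\rho$. $\square$

The next lemma turns a fractional cover into an actual cover.

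**Lemma 4.3** *Let $\delta\ge0$ and $\theta>0$. Let countably many sets $A_j$ with $w_\delta(A_j)\le\ell$ have nonnegative weights of total $M$, where $M/\theta<p/\ell$. Let $S$ be the set of points $z$ for which the sets containing $z$ have total weight at least $\theta$. Then $S$ is a union of $n$ sets $B$ with $w_{\kappa\delta}(B)\le\ell$, where*
$$n\le\Big\lceil\frac{\lfloor\ell M/\theta\rfloor}{\ell}\Big\rceil\qquad\text{and}\qquad n\le\frac{2M}\theta.$$

**Proof:** If $M<\theta$, then $S$ is empty and we take $n=0$. Assume $M\ge\theta$. Each point of $S^\delta$ lies in sets $A_j^\delta$ of total weight at least $\theta$. Summing over an orbit gives $\theta\,w_\delta(S)\le\ell M$. Thus $w_\delta(S)\le\lfloor\ell M/\theta\rfloor<p$.

Split $S$ by Lemma 4.2, and unite the resulting sets $\ell$ at a time. This gives the first bound, which is at most $\lceil M/\theta\rceil\le2M/\theta$. $\square$

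In contrast, covering the whole sphere takes many sets. This is a standard consequence of the following Borsuk–Ulam theorem, the only outside result that our constructions need.

**Theorem 4.1** [Dol83] *If $\Phi$ is a continuous map from the unit sphere of $\mathbb C^d$ to the unit sphere of $\mathbb C^e$, and $\Phi(\zeta z)=\zeta\Phi(z)$ for all $z$, then $e\ge d$.*

**Lemma 4.4** *Let $\delta>0$ and $W^{\kappa\delta}=\Sigma$. If $W$ is covered by $n$ sets $A$ with $w_\delta(A)\le\ell$, then $n\ell\ge d$.*

**Proof:** By Lemma 4.2, $W$ is covered by $n\ell$ sets $B_j$ such that each open set $O_j=B_j^{\kappa\delta}$ meets every orbit at most once. The sets $O_j$ cover $\Sigma$. Define
$$\Phi_j(z)=\sum_{g\in\mathbb Z_p}\zeta^{-g}\operatorname{dist}(\zeta^gz,\Sigma\setminus O_j).$$
This function is continuous, and $\Phi_j(\zeta z)=\zeta\Phi_j(z)$. If $z\in O_j$, exactly one term of the sum is nonzero. So $\Phi=(\Phi_1,\dots,\Phi_{n\ell})$ never vanishes, and Theorem 4.1 applies to $\Phi/|\Phi|$. $\square$

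Finally, the sphere has an efficient fractional cover.

**Lemma 4.5** *If $0<\beta<\ell/p$, there are $\delta_0>0$ and sets $C_1,\dots,C_s$ with $w_{\delta_0}(C_j)\le\ell$ such that every point of $\Sigma$ lies in more than $\beta s$ of them.*

**Proof:** Fix $\alpha$ with $\beta<\alpha<\ell/p$, and choose $n>d$ with $(n-d)\lfloor\alpha n\rfloor>\beta n^2$. For $j=1,\dots,n$, let
$$\varphi_j(z)=z_1+z_2j+\dots+z_dj^{d-1}.$$
At most $d-1$ of these values vanish at any $z\in\Sigma$. The $d$th smallest of the numbers $|\varphi_j(z)|$ is therefore a positive continuous function on $\Sigma$. Let $\eta>0$ be its minimum.

For $1\le j,h\le n$, let $C_{j,h}$ be the set of $z$ such that $|\varphi_j(z)|\ge\eta$ and the argument of $\varphi_j(z)$ lies in the closed arc from $2\pi h/n$ to $2\pi(h/n+\alpha)$. Every point lies in at least $(n-d)\lfloor\alpha n\rfloor$ of these $n^2$ sets.

Along an orbit that meets $C_{j,h}$, the arguments of $\varphi_j$ are spaced $2\pi/p$ apart. Since $\alpha<\ell/p$, we have $w_0(C_{j,h})\le\ell$. The same bound holds for some positive margin. Otherwise there would be orbits with $\ell+1$ points arbitrarily close to the closed set $C_{j,h}$, and a limit of these orbits would have $\ell+1$ points in it. Let $\delta_0$ be the least of these $n^2$ margins. $\square$

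## 5 Classes with Prescribed Test Complexity

### 5.1 General Classes

We first build a block whose difficulty jumps from linear to an arbitrary value inside an arbitrarily short interval of error bounds.

**Proposition 5.1** *For $0<\beta<\gamma<1$ and $N\in\mathbb N$, there is a $\beta$-heavy block $V$ with $\operatorname{cov}(V)=N$ and $u(\epsilon)\le\lceil1/\epsilon\rceil$ for all $\epsilon\ge\gamma$.*

**Proof:** Choose a prime $p$ and an integer $\ell$ with $\beta<\ell/p<\gamma$, and let $d=N\ell$. Let $V$ be a countable dense subset of $\Sigma$. The tiles are the sets $V\cap F^\rho$, where $F\subseteq V$ is finite, $\rho>0$ is rational, and $w_{2\rho}(F)\le\ell$. There are countably many of them.

Such a tile has width at most $\ell$ with margin $\rho$. Conversely, every $B\subseteq V$ with $w_\delta(B)\le\ell$ for some $\delta>0$ is contained in a tile. To see this, choose a positive rational $\rho\le\delta/2$ and, by total boundedness, a finite $F\subseteq B$ with $B\subseteq F^\rho$.

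Lemma 4.5 now shows that the block is $\beta$-heavy and that $\operatorname{cov}(V)$ is finite. Any finitely many tiles have a common positive margin, so Lemma 4.4 gives $\operatorname{cov}(V)\ge N$.

Let $\epsilon\ge\gamma$, so that $\ell/\epsilon<p$, and let $\lambda$ be any distribution on the tiles. Choose $\theta<\epsilon$ so close to $\epsilon$ that $\lfloor\ell/\theta\rfloor=\lfloor\ell/\epsilon\rfloor$. Then $1/\theta<p/\ell$. Choose finitely many tiles of total probability at least $1-(\epsilon-\theta)$. They have a common positive margin, and every $v$ with $\lambda[v]>\epsilon$ receives weight at least $\theta$ from them. By Lemma 4.3, all such $v$ are covered by at most
$$\Big\lceil\frac{\lfloor\ell/\epsilon\rfloor}\ell\Big\rceil\le\Big\lceil\frac1\epsilon\Big\rceil$$
subsets of $V$, each of which is contained in a tile. Trimming the block completes the proof. $\square$

A nonincreasing function $f:(0,1)\to\mathbb N\cup\{\infty\}$ is *right-continuous* if $f(\epsilon)=\sup_{\gamma>\epsilon}f(\gamma)$ for all $\epsilon$. This condition only fixes the values at the jumps of $f$.

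**Theorem 5.1** *Let $f:(0,1)\to\mathbb N\cup\{\infty\}$ be nonincreasing and right-continuous, with $f(\epsilon)\ge\lceil1/\epsilon\rceil$ for all $\epsilon$. There is a countable class $Q$ of Borel subsets of $\mathbb R$ such that, for every $\epsilon$,*
$$m_Q(\epsilon)=m(Q,\emptyset,U,\epsilon)=f(\epsilon).$$

**Proof:** Take the block of Proposition 5.1 for each triple $(\beta,\gamma,N)$ in which $0<\beta<\gamma<1$ are rational and $N\le f(\gamma)$ is a positive integer. Let $Q$ be the class that Lemma 4.1 builds from all these blocks.

Fix $\epsilon$. A block with $\gamma\le\epsilon$ has $u(\epsilon)\le\lceil1/\epsilon\rceil\le f(\epsilon)$. A block with $\gamma>\epsilon$ has $u(\epsilon)\le N\le f(\gamma)\le f(\epsilon)$. Hence $m_Q(\epsilon)\le f(\epsilon)$ by Lemma 4.1(a).

Now let $N\le f(\epsilon)$ be a positive integer. By right-continuity, there are rationals $\epsilon<\beta<\gamma<1$ with $f(\gamma)\ge N$. The block $(\beta,\gamma,N)$ is then present, and Lemma 4.1(b) gives $m(Q,\emptyset,U,\epsilon)\ge N$. $\square$

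**Example 5.1** *Taking $f(\epsilon)=2^{\lceil1/\epsilon\rceil}$ gives a distribution-free testable class that has no polynomial testing algorithm with respect to $U$.*

The lower bound concerns one fixed target. It therefore persists when the test set size may also depend on the representation size of the target, as it may in [Rom97].

**Example 5.2** *For every $\epsilon_0\in(0,1)$ there is a class with test complexity $\lceil1/\epsilon\rceil$ for all $\epsilon\ge\epsilon_0$, whose empty concept has no finite test set with respect to $U$ for any $\epsilon<\epsilon_0$.*

### 5.2 Finitely Determined Classes

The blocks of Proposition 5.1 rely on being infinite, since any finite subset of $V$ can be covered by $\lceil p/\ell\rceil$ tiles. We now obtain arbitrarily large jumps with finite blocks.

The difficulty is that Lemma 4.3 shrinks the margin. If tiles must have a fixed margin, then the sets it produces are not tiles. If tiles may have any margin, then the lower bound is lost. We resolve this by taking many copies of a finite set and giving each tile a budget. A tile can afford a small margin in some copies, but a few tiles cannot afford it in all of them.

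**Proposition 5.2** *For $0<\beta\le\frac12$ and $N\in\mathbb N$, there is a finite $\beta$-heavy block $V$ with $\operatorname{cov}(V)=N$ and*
$$u(\epsilon)\le\frac{77}\epsilon\Big\lceil\log_2\frac1\epsilon\Big\rceil\qquad\text{whenever }2\beta\le\epsilon<1.$$

**Proof:** Choose a prime $p$ and an integer $\ell$ with $\beta<\ell/p<4\beta/3$, and let $d=N\ell$. Take $\delta_0$ and $C_1,\dots,C_s$ from Lemma 4.5. Choose $J\ge1$ such that $H=2^J\ge N$. Put $\delta_j=\kappa^j\delta_0$ for $j<J$, and $\delta_J=0$. Let $W\subseteq\Sigma$ be a finite set with $W^{\kappa\delta_{J-1}}=\Sigma$.

A *piece* is a nonempty set $B\subseteq W$ with $w_0(B)\le\ell$. Its *level* is the least $j\in\{0,\dots,J\}$ with $w_{\delta_j}(B)\le\ell$, and its *cost* is $2^j$. Let $V=W\times\{1,\dots,H\}$, regarded as $H$ copies of $W$. A tile consists of at most one piece from each copy, with total cost at most $H$.

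The sets $(W\cap C_j)\times\{1,\dots,H\}$ are tiles, so the tiles cover $V$ and the block is $\beta$-heavy.

*Step 1: $\operatorname{cov}(V)\ge N$.* Suppose that $n<N$ tiles cover $V$. Their total cost is at most $nH$, so in some copy their pieces have total cost at most $n<2^J$. None of these pieces has level $J$. Thus $W$ is covered by $n$ sets with $w_{\delta_{J-1}}\le\ell$, which contradicts Lemma 4.4.

*Step 2: covering one copy by pieces.* Fix $\epsilon\ge2\beta$ and a distribution $\lambda$ on the tiles. Let $S=\{v:\lambda[v]>\epsilon\}$ and $K=\lceil\log_2(1/\epsilon)\rceil\ge1$. Note that $p/\ell>3/(2\epsilon)$.

Fix a copy. Let $M_j$ be the probability that a random tile has a piece of level $j$ in this copy, with $M_j=0$ for $j>J$. Let $c=\sum_j2^jM_j$ be the expected cost in this copy. Let $a$ be the least nonnegative integer with $2^a\ge4Kc$. By Markov's inequality,
$$\sum_{j>a}M_j\le\frac1{8K},\qquad\sum_{j>a+K}M_j\le\frac{2^{-K}}{8K}<\frac\epsilon6.\tag{3}$$

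Form $K+1$ groups of pieces, weighting each piece by its probability. The first group consists of all levels up to $a$, and has threshold $\theta=2\epsilon/3$. Each of the levels $a+1,\dots,a+K$ forms its own group, with threshold $\theta=\epsilon/(6K)$. The thresholds sum to $5\epsilon/6$. By (3), every point of $S$ in this copy therefore reaches the threshold in at least one group.

If $M$ is the total weight of a group, then $M/\theta\le3/(2\epsilon)<p/\ell$. For the first group this follows from $M\le1$, and for the others from (3). We can thus apply Lemma 4.3 to a group whose levels are at most $j$, using the margin $\delta_{\min(j,J)}$. Since $\kappa\delta_{\min(j,J)}\ge\delta_{\min(j+1,J)}$, the points that reach the threshold are covered by at most $2M/\theta$ pieces, each of cost at most $2^{j+1}$.

For the first group we have $M2^a\le8Kc$. If $a=0$, this follows from $M\le c$. If $a>0$, it follows from $M\le1$ and the minimality of $a$. The first group therefore needs at most $3/\epsilon$ pieces, of total cost at most
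$$\frac{3M}\epsilon\,2^{a+1}\le\frac{48Kc}\epsilon.$$
The other groups together need at most $\sum_{j>a}12KM_j/\epsilon\le3/(2\epsilon)$ pieces, of total cost at most
$$\sum_{j>a}\frac{12KM_j}\epsilon\,2^{j+1}\le\frac{24Kc}\epsilon.$$

So the part of $S$ in this copy is covered by at most $5/\epsilon$ pieces, of total cost at most $72Kc/\epsilon$. The expected costs $c$ of all the copies sum to at most $H$. Hence the pieces from all copies together cost at most $72KH/\epsilon$.

*Step 3: packing the pieces into tiles.* Call a tile *full* if its cost is exactly $H$. Take the pieces in order of nonincreasing cost. Add each piece to an existing tile that is not full and has no piece from the same copy. If there is no such tile, start a new one.

The piece always fits. Indeed, $H$ and all earlier costs are multiples of its cost, so a tile that is not full has room for it.

When a new tile is started, each existing tile is full or contains another piece from the same copy. There are at most $72K/\epsilon$ tiles of the first kind and at most $5/\epsilon-1$ of the second. Thus
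$$\operatorname{cov}(S)\le\frac{72K+5}\epsilon\le\frac{77K}\epsilon.$$
Trimming the block completes the proof. $\square$

Write $B(i,N)$ for the block of Proposition 5.2 with $\beta=2^{-i}$.

**Theorem 5.2** *Let $n_1\le n_2\le\cdots$ be elements of $\mathbb N\cup\{\infty\}$ with $n_i\ge77\,i\,2^i$. There is a countable, finitely determined class $Q$ of finite unions of intervals such that, for every $i$,*
$$m_Q(2^{-i})=m(Q,\emptyset,U,2^{-i})=n_i.$$

**Proof:** Apply Lemma 4.1 to all blocks $B(j,N)$ with $N\le n_j$. Let $\epsilon=2^{-i}$. If $j>i$, then $B(j,N)$ has $u(\epsilon)\le77\,i\,2^i\le n_i$. If $j\le i$, then it has $u(\epsilon)\le N\le n_j\le n_i$. This proves the upper bound.

The blocks $B(i,N)$ give the lower bound, and Lemma 4.1(c) gives the remaining properties. $\square$

We can restate this in the terms of [AKMM02]. For a finite family $\mathcal G$ of nonempty sets, $\tau(\mathcal G)$ is the least number of points that meet all members. The fractional version $\tau^*(\mathcal G)$ is the least total weight on finitely many points that gives every member weight at least one.

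**Corollary 5.1** *For every $g:\mathbb N\to\mathbb N$ there is a set system on whose finite subfamilies $\tau$ is bounded by a function of $\tau^*$, but which contains, for every $i$, a finite subfamily with $\tau^*<2^i$ and $\tau\ge g(i)$.*

**Proof:** Use the nonempty concepts of Theorem 5.2, with finite values $n_i\ge g(i)$. If $\tau^*(\mathcal G)<2^i$, then normalizing the weights gives a distribution under which every member has probability greater than $2^{-i}$. Hence $\tau(\mathcal G)\le n_i$.

The concepts of $B(i,n_i)$ have $\tau=n_i$ by (1), and each has $U$-probability greater than $2^{-i}$. Moving the mass of each cell of their Venn diagram to one point of that cell shows that $\tau^*<2^i$. $\square$

## 6 The Limits of Dimension

The VC-dimension decides whether a class is learnable, and it also bounds the sample size. We show that neither property has an analogue for testing. The two notions of characterization and the diagonal arguments follow Lechner and Ben-David [LB23]; see also [BHMSY19]. The blocks of Section 5 make these arguments available when all distributions are allowed.

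**Definition.** A function $D$ from concept classes to $\{0,1,2,\dots,\infty\}$ has *finite character* if $D(Q)$ is always the supremum of $D(Q_0)$ over the finite subclasses $Q_0\subseteq Q$.

Such a function is monotone under inclusion. The VC-dimension and the Littlestone dimension are examples.

**Theorem 6.1** *No function of finite character is finite for exactly the distribution-free testable classes. No such function is finite for exactly the classes that are testable with respect to every distribution. Both statements hold even among the subclasses of one countable, finitely determined class of finite unions of intervals.*

**Proof:** Apply Lemma 4.1 to all blocks $B(i,N)$. This gives a class $Q_I$ for each $I\subseteq\mathbb N\times\mathbb N$. Call $\{i\}\times\mathbb N$ the $i$th *row*.

If $I$ contains the $i$th row, then Lemma 4.1(b) shows that $\emptyset$ has no finite test set for $U$ and $\epsilon=2^{-i}$. So $Q_I$ has neither testability property.

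Suppose instead that $I$ meets every row in a finite set, and fix $\epsilon$. Only finitely many blocks in $I$ have $2^{1-i}>\epsilon$, and each of these has finite $u(\epsilon)$. All other blocks satisfy the bound of Proposition 5.2. So $Q_I$ is distribution-free testable, and it has both properties.

Now let $D$ have finite character and characterize either property. The class given by the $i$th row has $D=\infty$. Hence that row has a finite subset $I_i$ with $D(Q_{I_i})\ge i$. For $I=\bigcup_iI_i$, monotonicity gives $D(Q_I)=\infty$. But $I$ meets every row in a finite set, a contradiction. $\square$

The testing dimension of [Rom97] does not have finite character, since it refers to all subsets of the domain of a given size. The next theorem makes no assumption about how a dimension is defined.

**Theorem 6.2** *There is no assignment of a nonnegative integer $D(Q)$ to each distribution-free testable class, together with a finite-valued function $F$, such that $m_Q(\epsilon)\le F(D(Q),\epsilon)$ for all such $Q$ and all $\epsilon$. This holds even for finitely determined classes.*

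**Proof:** Given $F$, choose a nondecreasing sequence of integers $n_i\ge77\,i\,2^i$ with $n_i>F(k,2^{-i})$ for all $k\le i$. The class $Q$ of Theorem 5.2 is finitely determined and distribution-free testable. It violates the bound at $\epsilon=2^{-i}$ for every positive $i\ge D(Q)$. $\square$

## 7 Conclusion and Open Problems

Among finite, unbounded, right-continuous functions, we have determined the possible distribution-free test complexities to within one test point. Apart from that point, monotonicity and a linear lower bound are the only constraints. In particular, a class can be easy to test down to any chosen error bound and untestable below it.

This rules out a characterization of testability under all distributions by a single dimension of finite character. It does not rule out a characterization that uses a separate parameter for each error bound. For distribution-free testability, the values $m_Q(\epsilon)$ themselves form one, and it would be useful to find a more explicit one.

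Several other questions remain. We do not know whether the logarithmic factor in Theorem 5.2 is necessary, that is, whether finite blocks can have linear complexity up to an arbitrarily large jump. We have not determined which test complexities can take the value $\lceil1/\epsilon\rceil-1$. Finally, our classes are constructed for the purpose, and we do not know whether a jump below $\frac12$ occurs in a natural geometric class.
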